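# Robust Stability Without Loss of Utility for Neural Network-controlled Systems with Parametric Variability

Claude

*Autonomous unpublished manuscript*

**Abstract**—A neural network (NN) controller is commonly made robust to parametric variation by confining it to a class on which one Lyapunov function decreases for every parameter value, such as the Lipschitz ball of Talukder and Kumar. We ask when the resulting loss of utility can be avoided. For control-affine nonlinear systems with at least two inputs, we take a controller that decreases the Lyapunov function only for typical parameter values. Under a pointwise condition on its inputs, it can be made robustly stabilizing with an arbitrarily small change in its typical utility. For quadratically stabilizable linear plants with at least three inputs, we give a necessary and sufficient condition for robustly stabilizing memoryless NNs to approach the nominal optimal cost. The condition holds whenever there are fewer parameters than states. A planar example shows that convex Lyapunov certificates, in contrast, can lose an unbounded factor.

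## I. Introduction

An NN controller for an uncertain plant has two tasks. It must keep the plant safe and stable under every admissible evolution of the parameters. It should also earn a high utility under the evolutions that are likely to occur.

Talukder and Kumar [1] treat these tasks in turn. They first solve a matrix inequality for a gain $K$, a Lipschitz bound $L$, and a quadratic common Lyapunov function (CLF). This CLF certifies every controller that differs from $Kx$ by an $L$-Lipschitz map vanishing at the origin. They then maximize the expected utility within that class. Some utility is lost through this restriction, and it is natural to suppose that much of the loss is forced by robustness itself. We show that for a large class of plants none of it is.

### A. Related Works

Certificates based on bounds on a policy's derivatives appear in [2] and [1]. The recent work [3] finds the largest Lipschitz bound on an NN correction that preserves the decrease of a prescribed Lyapunov function. Adversarial training with branch-and-bound verification yields larger certified regions than matrix inequalities in the experiments of [4].

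The closest work in purpose is [5]. It projects an NN's output onto the inputs that robustly decrease a quadratic CLF. Its experiments improve on robust linear control in the average case, but often fall short of non-robust controllers. To our knowledge, it has not been determined when such a gap is unavoidable.

Nonlinear feedback can robustly stabilize plants that linear feedback cannot [6], and NNs can outperform linear controllers under input constraints [7]. We compare NNs with the unconstrained nominal optimum instead. Convex polyhedral Lyapunov functions are nonconservative for robust stabilizability of linear plants [8]. We show that convexity can be arbitrarily conservative once utility is counted. A controller with memory can activate a robust mode when the plant departs from a model [9], whereas our controllers are memoryless and continuous.

Our constructions draw on two earlier ideas. One is the ordered family of constant-input patches in patchy feedback [10], which is discontinuous. The other is the uniting or merging of two control Lyapunov functions [11], [12]. Our single-input counterexample uses a classical connectedness obstruction to continuous feedback [13].

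### B. Contributions

For continuous-time plants with a known input matrix and arbitrarily time-varying bounded parameters, we prove the following.

- A controller need not decrease the Lyapunov function for all parameter values. With at least two inputs, it suffices that it does so for typical values and that the parameters cannot bring the state to rest. Corrections in thin layers then give robust stability on the original safe set (Theorem 1 and Corollary 1).
- For linear plants with at least three inputs, we characterize exactly when robust stability can be had at an arbitrarily small excess over the linear quadratic regulator (LQR) cost (Theorem 2). The characterization fails for one input.
- On a family of planar plants, every controller with a convex CLF has an expected cost that grows linearly with a plant parameter. An NN with the same safe set has cost at most one (Theorem 3).

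The lower bound covers every choice of gain, Lipschitz bound, architecture, and training method in [1]. It applies equally to the quadratic certificates of [5].

### C. Organization and Notations

Section II formulates the problem. Section III treats nonlinear plants, and Section IV gives the characterization for linear plants. Section V presents the example, and Section VI concludes. Proofs are collected in the Appendix.

*Notations:* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the induced matrix norm, and $x\cdot y$ is the inner product. The $i$th coordinate of $x$ is $x_i$, and $[u,u']$ is the segment joining $u$ and $u'$. We write $\operatorname{conv}$ for convex hull and $\operatorname{int}$ for interior. Homogeneity refers to positive scalings.

## II. Problem Statement and Solution Approach

The system under study is

$$
\dot x=f(x,u,\omega):=g(x,\omega)+B(x)u,\qquad u=\pi(x), \tag{1}
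$$

with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The parameter takes values in a compact set $\Theta\subset\mathbb R^d$ containing $0$. The set of measurable $\Theta$-valued evolutions is $\Omega$, and $\omega\equiv0$ is called *nominal*. A compact subset $\Theta_0\subseteq\Theta$ containing $0$ holds the *typical* values, and $\Omega_0$ is the set of $\Theta_0$-valued evolutions.

**Assumption 1.** The maps $g$ and $B$ are continuously differentiable, and $g(0,\theta)=0$ for all $\theta\in\Theta$.

A *controller* is a locally Lipschitz map with $\pi(0)=0$. An *NN controller* is a controller that is piecewise affine with finitely many pieces. Every such map is computed exactly by a feedforward ReLU network [14].

**Definition 1.** [Robust stabilization.] A controller is **$\Omega$-stabilizing** on a set if all trajectories from that set converge to the origin, for every $\omega\in\Omega$.

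**Definition 2.** [Certificate.] A **certificate** $(V,\pi_1,\sigma)$ consists of a positive definite $C^1$ function $V$ on $\mathbb R^n$, an NN controller $\pi_1$, and a level $\sigma>0$ such that $\mathcal S:=\{V\le\sigma\}$ is compact and

$$
\nabla V(x)\cdot f(x,\pi_1(x),\theta)<0\qquad\forall x\in\mathcal S\setminus\{0\},\ \theta\in\Theta. \tag{2}
$$

When feasible, the method of [1] returns a certificate with $V=x^TPx$ and $\pi_1=Kx$. Its set $\mathcal S$ is the robust safe initialization set (RSIS) reported there.

**Definition 3.** [Stalling input.] The set of **stalling inputs** at $x$ is

$$
\mathcal Z(x):=\{u:\ 0\in\operatorname{conv}f(x,u,\Theta)\}.
$$

We write $\mathcal Z:=\{(x,u):u\in\mathcal Z(x)\}$.

If $\Theta$ is convex and $g$ is affine in $\theta$, a stalling input makes $x$ an equilibrium for some constant parameter. An $\Omega$-stabilizing controller must then avoid stalling inputs away from the origin.

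### A. Objective and Mathematical Formulation

For a continuous reward $r$ and a horizon $T$, the utility from $x(0)=x$ is

$$
J_\pi(\omega,x):=\int_0^T r\big(x(t),\pi(x(t))\big)\,dt .
$$

In [1], its expectation is maximized over a certified Lipschitz ball. We ask what is attainable over all $\Omega$-stabilizing controllers.

Our approach has two stages. The first shows that a certificate constrains typical behavior only through the typical parameter values and the stalling inputs. The second builds, for linear plants, a certificate under which even this constraint leaves almost every optimal trajectory available.

## III. Robust Stabilization by Corrections in Thin Layers

Throughout this section, Assumption 1 holds, $(V,\pi_1,\sigma)$ is a certificate, and $\operatorname{rank}B(x)\ge2$ on $\mathcal S$.

### A. A Transition That Avoids Stalling

The segment from a desired input to $\pi_1(x)$ may contain stalling inputs. A second actuator provides a detour.

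**Proposition 1.** *Let $x\in\mathcal S\setminus\{0\}$ and $u\notin\mathcal Z(x)$. There exist $q\in\mathbb R^n$ and $u'\in\mathbb R^m$ such that, for all $\theta\in\Theta$,*

$$
q\cdot f(x,u,\theta)<0,\qquad q\cdot f(x,u',\theta)<0,\qquad \nabla V(x)\cdot f(x,u',\theta)<0 .
$$

*Proof:* See Appendix A. ∎

### B. Construction of the NN Controller

Let an open set $\mathcal G\subset\mathbb R^n\times\mathbb R^m$ describe the desirable state-input pairs. For $0<a<\sigma$, let $\mathcal S_a:=\{a\le V\le\sigma\}$.

**Theorem 1.** *Suppose that every $x\in\mathcal S_a$ has an input $u$ with*

$$
(x,u)\in\mathcal G,\qquad u\notin\mathcal Z(x),\qquad \nabla V(x)\cdot f(x,u,\theta)<0\quad\forall\theta\in\Theta_0. \tag{3}
$$

*Then there is a constant $C$ such that, for every $\eta\in(0,1/8)$, some NN controller $\pi$ has the following properties.*

1. *It equals $\pi_1$ outside $\mathcal S_a$. On $\mathcal S$, it is bounded by $C$ and has Lipschitz bound $C/\eta$.*
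2. *The set $\mathcal S$ is invariant, and trajectories from $\mathcal S$ converge to the origin uniformly over $\omega\in\Omega$.*
3. *For $\omega\in\Omega_0$ and $x(0)\in\mathcal S$, the function $V(x(t))$ is nonincreasing. The total time during which $x\in\mathcal S_a$ and $(x,\pi(x))\notin\mathcal G$ is at most $C\eta$.*

*Proof:* See Appendix B. ∎

The proof cuts $\mathcal S_a$ into small cells along slightly tilted level sets of $V$. Robust inputs are applied in thin layers around the cuts, so each layer can be crossed in one direction only. Inside a cell, a desirable input is used. Atypical parameters may increase $V$ there, but they can neither hold the state in the cell nor bring it back. Typical trajectories cross the layers quickly.

### C. Preservation of Utility

The example of [1] samples the parameter independently at each time step. Accordingly, call a random $\omega\in\Omega$ *$\tau$-sampled* if it is constant on consecutive intervals of length $\tau$, with independent zero-mean values in $\Theta$.

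**Corollary 1.** *Let $\pi_0$ be a controller such that, for all $x\in\mathcal S\setminus\{0\}$,*

$$
\pi_0(x)\notin\operatorname{int}\mathcal Z(x),\qquad \nabla V(x)\cdot f(x,\pi_0(x),\theta)<0\quad\forall\theta\in\Theta_0 .
$$

*For every $T<\infty$ and $\varepsilon>0$, there is an NN controller $\pi$ with property 2 of Theorem 1 and*

$$
|J_\pi(\omega,x)-J_{\pi_0}(\omega,x)|\le\varepsilon\qquad\forall x\in\mathcal S,\ \omega\in\Omega_0 .
$$

*If $g$ is affine in $\theta$, then also $|\mathbb E J_\pi(\omega,x)-J_{\pi_0}(0,x)|\le2\varepsilon$ on $\mathcal S$ for $\tau$-sampled $\omega$, once $\tau$ is sufficiently small.*

*Proof:* See Appendix C. ∎

The controller $\pi_0$ need not be robustly stabilizing. If $g$ is affine in $\theta$ and $d<\operatorname{rank}B(x)$, the first hypothesis is automatic, because $B(x)\mathcal Z(x)$ lies in an affine space of dimension at most $d$.

## IV. Price of Robustness for Linear Plants

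Corollary 1 requires $\pi_0$ to decrease the given $V$ under typical parameters. We now remove that requirement for the nominal optimal controller of a linear plant.

**Assumption 2.** We have $g(x,\theta)=A(\theta)x$ with $A$ affine, $\Theta$ is a convex polytope, and $B$ is constant of rank $m$. There exist $P\succ0$ and $K$ with

$$
P\big(A(\theta)+BK\big)+\big(A(\theta)+BK\big)^TP\prec0\qquad\forall\theta\in\Theta. \tag{4}
$$

Feasibility of the matrix inequality of [1] implies (4).

Fix $Q,R\succ0$ and an ellipsoid $\mathcal E$ centered at the origin. For $\omega\equiv0$ and $x(0)$ uniform on $\mathcal E$, let

$$
\operatorname{cost}(\pi):=\mathbb E\int_0^\infty(x^TQx+u^TRu)\,dt .
$$

Let $K_0$ be the nominal LQR gain, $V_0=x^TP_0x$ its value function, and $\operatorname{cost}^*$ its cost. Put $A_c:=A(0)+BK_0$. If $\pi$ is $\Omega$-stabilizing on $\mathcal E$, the Riccati equation gives

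$$
\operatorname{cost}(\pi)-\operatorname{cost}^*=\mathbb E\int_0^\infty v^TRv\,dt,\qquad v:=\pi(x)-K_0x. \tag{5}
$$

The *price of robustness* is the infimum of (5) over these controllers.

### A. Cost of a Local Deviation

All our lower bounds on cost use the following estimate.

**Proposition 2.** *Consider $\dot x=h(t,x)+Bv(x)$. Suppose that $|h|\le b$ and $|v|\ge\delta$ on a closed ball of radius $\rho$, where $b,\delta>0$. Every trajectory starting in the concentric ball of radius $\rho/2$ satisfies*

$$
\int_0^{t_0}|v|^2dt\ge t_0\min\{\delta,\ b/\|B\|\}^2,\qquad t_0:=\frac{\rho}{4b}.
$$

*Proof:* See Appendix D. ∎

### B. A Certificate That Follows the Value Function

In general, no controller decreases $V_0$ for all parameters. The next result repairs this by changing $V_0$ only near a cone of small dimension.

**Proposition 3.** *Under Assumption 2, there are constants $c,k>0$ and a closed cone $\Gamma$, which is a smooth image of $\mathbb R^{n-m}\times[0,1]$ and equals $\{0\}$ if $m=n$, with the following property. For every sufficiently large $M$, there are an open cone*

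$$
\mathcal N\subseteq\{x:\operatorname{dist}(x,\Gamma)\le k|x|/\sqrt M\}
$$

*and a $C^1$ function $W$, homogeneous of degree two, such that:*

1. *$c|x|^2\le W(x)\le\frac32V_0(x)$ for all $x$.*
2. *For some NN controller $\pi_1$, homogeneous of degree one, $(W,\pi_1,\sigma)$ is a certificate for every $\sigma>0$.*
3. *Every $x$ has a vector $v_0$ with $|v_0|\le k|x|$ and $\nabla W\cdot(A_cx+Bv_0)\le-c|x|^2$. Outside $\mathcal N$, one can take $v_0=0$.*

*Proof:* See Appendix E. ∎

For $m\ge3$, the cone $\Gamma$ has codimension at least two, so almost every LQR trajectory misses it.

### C. A Necessary and Sufficient Condition

**Theorem 2.** *Let Assumption 2 hold, with $m\ge3$ or $m=n=2$. The price of robustness is zero if and only if*

$$
(x,K_0x)\notin\operatorname{int}\mathcal Z\qquad\forall x\in\mathbb R^n. \tag{6}
$$

*Under (6), $\operatorname{cost}^*$ is approached by NN controllers that are $\Omega$-stabilizing on $\mathbb R^n$. Their trajectories from $\mathcal E$ stay, for all $\omega\in\Omega$, in a ball that does not depend on the accuracy.*

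*Proof:* See Appendix F. ∎

**Corollary 2.** *In the setting of Theorem 2, the price of robustness is zero for all $Q,R\succ0$ if $d<n$. The same holds if $\ell^TA(\theta)$ is independent of $\theta$ for some $\ell\ne0$.*

*Proof:* See Appendix G. ∎

The second case applies as soon as one state equation is free of parameters, such as the equation relating a position to its velocity.

The bound $d<n$ cannot be relaxed. Take $\dot x_i=\omega_ix_i+u_i$ with $|\omega_i|\le2$ for $i=1,\dots,n$, and $Q=R=I$. Then $K_0=-I$ and $\mathcal Z=\{|u_i|\le2|x_i|\ \forall i\}$, so (6) fails.

Theorem 2 is false for a single input. Consider

$$
\dot x_1=\omega x_1+x_2,\qquad \dot x_2=u,\qquad|\omega|\le1,\qquad Q=I,\quad R=1 .
$$

Assumption 2 holds with the function $x_1^2+(x_2+2x_1)^2$ and a high gain on $x_2+2x_1$. The set $\mathcal Z=\{u=0,\ |x_2|\le|x_1|\}$ has empty interior, so (6) holds. However, an $\Omega$-stabilizing controller has no zero on the convex set $\mathcal E\cap\{|x_2|<x_1\}$, and hence has constant sign there. The optimal input $K_0x=-x_1-\sqrt3x_2$ takes both signs on that set. Thus $|v|$ exceeds a fixed positive number on one of two fixed balls, and the price is positive by Proposition 2.

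### D. Comparison with Quadratic Certificates

A quadratic CLF can avoid a loss only if the LQR loop already has a semidefinite one.

**Proposition 4.** *Let Assumption 2 hold. Suppose that $\operatorname{cost}^*$ is approached by $\Omega$-stabilizing controllers, each having a quadratic CLF on $\mathcal E$. Then some nonzero $P'\succeq0$ satisfies $x^TP'(A(\theta)+BK_0)x\le0$ for all $x$ and all $\theta\in\Theta$.*

*Proof:* See Appendix H. ∎

Corollary 2 needs no such property of the LQR loop.

## V. Illustrative Example

To measure the gap, consider a damped oscillator with a parametrically varying coupling:

$$
\dot x=-x+\lambda\begin{bmatrix}-(1+\omega)x_2\\ (1-\omega)x_1\end{bmatrix}+u,\qquad|\omega|\le1,\qquad\lambda\ge64. \tag{7}
$$

Let $r=-(|x|^2+|u|^2)$ and $1\le T<\infty$. The initial state is uniform on the unit disc $\mathcal E$. We call $-\mathbb EJ_\pi$ the expected cost.

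A *convex CLF* here means any real function on $\mathcal E$ with convex strict sublevel sets that strictly decreases along all closed-loop trajectory segments in $\mathcal E\setminus\{0\}$. Quadratic, polyhedral, and input-convex neural Lyapunov functions are included.

**Theorem 3.** *For system (7):*

1. *Every controller with a convex CLF has expected cost at least $2^{-27}\lambda$, whatever the distribution of $\omega$.*
2. *Some NN controller keeps $\mathcal E$ invariant, is $\Omega$-stabilizing on it, and has expected cost at most $1$ for every evolution with $|\omega|\le1/(2\lambda)$. The same bound holds for $\tau$-sampled $\omega$ uniform on $[-1,1]$, for all sufficiently small $\tau$.*

*Proof:* See Appendix I. ∎

The order of the first bound is exact for the nominal cost. The gain $-\lambda I$ has the CLF $|x|^2$ and nominal cost at most $\lambda/4$. Hence no refinement of the sector bounds, multipliers, or training in [1] can bring its controllers within a constant factor of the optimum while the CLF remains convex.

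## VI. Conclusion

For quadratically stabilizable linear plants with at least three inputs, stalling is the only obstruction to combining robust stability with a nearly optimal nominal cost. For nonlinear plants with at least two inputs, non-stalling controllers need to satisfy the Lyapunov inequality only for typical parameters. Convex certificates can miss these controllers at an unbounded cost.

The characterization for $m=2<n$ remains open, as do uncertain input matrices and the value of the price when it is positive. Our results establish existence. The networks may be large, and their Lipschitz bounds grow as the layers become thin, so the effects of measurement noise and sampling need separate study.

## VII. Appendix

### A. Proof of Proposition 1

The compact convex set $\operatorname{conv}f(x,u,\Theta)$ does not contain $0$. The vectors $q$ satisfying the first inequality therefore form a nonempty open set.

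If $B^T\nabla V=0$ at $x$, then $\nabla V\cdot f$ does not depend on the input, and $u'=u$ works by (2).

Otherwise, since $\operatorname{rank}B\ge2$, the vectors $q$ with $B^Tq$ parallel to $B^T\nabla V$ form a proper subspace. Choose $q$ in the open set and outside this subspace. There is then a $w$ with $q\cdot Bw=\nabla V\cdot Bw=-1$. Take $u'=u+sw$ with $s$ large. ∎

### B. Proof of Theorem 1

*Step 1: Local data.* Apply Proposition 1 at each point of $\mathcal S_a$ to an input satisfying (3). Since $f$ is affine in $u$, inequalities that hold at both ends of a segment of inputs hold along it.

By continuity and compactness, there are a constant $c>0$ and a finite relatively open cover $\{O_j\}$ of $\mathcal S_a$, with vectors $u_j,u_j',q_j$, such that for $x\in O_j$:

- (a) If $|u-u_j|\le c$, then $(x,u)\in\mathcal G$.
- (b) If $u$ is within $c$ of $[u_j,u_j']$, then $q_j\cdot f\le-c$ for $\theta\in\Theta$, and $\nabla V\cdot f\le-2c$ for $\theta\in\Theta_0$.
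- (c) If $u$ is within $c$ of $[u_j',\pi_1(x)]$, then $\nabla V\cdot f\le-2c$ for $\theta\in\Theta$.

Let $b$ bound $|f|$ over all these states, inputs, and parameters, and put $\kappa:=c/b$.

*Step 2: Cells.* For $h>0$ with $(\sigma-a)/h$ an integer, define

$$
\varphi_0:=\frac{V-a}{h},\qquad\varphi_i:=\frac{V-a+\kappa x_i}{h}\quad(1\le i\le n),\qquad D:=\min_{0\le i\le n}\operatorname{dist}(\varphi_i,\mathbb Z).
$$

For velocities bounded by $b$, the choice of $\kappa$ gives

$$
\dot V\le-2c\quad\Longrightarrow\quad\dot\varphi_i\le-c/h\quad\text{for all }i. \tag{8}
$$

A *cell* is a nonempty set $\{x\in\mathcal S_a:k_i<\varphi_i(x)<k_i+1\ \forall i\}$ with integers $k_i$. There are finitely many cells. They are disjoint and open in $\mathbb R^n$, and $D$ vanishes on their boundaries.

Since $\varphi_i-\varphi_0=\kappa x_i/h$, each cell has diameter at most $2h\sqrt n/\kappa$. Fix $h$ so that this is smaller than a Lebesgue number of the cover. Assign to each cell an index $j$ such that $O_j$ contains it. Nothing chosen so far depends on $\eta$.

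*Step 3: The controller.* Put $\hat\pi=\pi_1$ outside the cells. In a cell with index $j$, set

$$
\hat\pi(x)=\begin{cases}\pi_1(x),&D(x)\le\eta,\\ u_j',&D(x)=2\eta,\\ u_j,&D(x)\ge3\eta,\end{cases}
$$

and interpolate linearly in $D(x)$ between these values.

The difference $\Delta:=\hat\pi-\pi_1$ is $O(1/\eta)$-Lipschitz on each cell and vanishes on its boundary. It is therefore $O(1/\eta)$-Lipschitz on $\mathbb R^n$. Its support is a compact subset of $\{a<V<\sigma\}$.

Let $\tilde\Delta$ be its piecewise affine interpolant on the standard Kuhn triangulation of a cubic grid. The partial derivatives of $\tilde\Delta$ are difference quotients of $\Delta$, so its Lipschitz bound is also $O(1/\eta)$. For a fine grid, $|\tilde\Delta-\Delta|\le c$ and $\tilde\Delta$ is supported in $\{a<V<\sigma\}$. The NN controller $\pi:=\pi_1+\tilde\Delta$ thus has property 1.

The *core* of a cell is its subset where $D\ge2\eta$. The cores are disjoint compact sets. By (a)–(c) and (8), the closed loop satisfies the following on $\mathcal S_a$.

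- (A) Where $D\le2\eta$, we have $\dot\varphi_i\le-c/h$ for all $i$ and all $\theta\in\Theta$.
- (B) On a core with index $j$, we have $q_j\cdot\dot x\le-c$ for all $\theta\in\Theta$.
- (C) Everywhere, $\dot\varphi_i\le-c/h$ for all $i$ and all $\theta\in\Theta_0$.
- (D) Where $D\ge3\eta$, we have $(x,\pi(x))\in\mathcal G$.

*Step 4: Robust stability.* On $\{V=\sigma\}$ and on $\{0<V\le a\}$, we have $\pi=\pi_1$ and hence $\dot V<0$. So $\mathcal S$ is invariant, and trajectories that reach $\{V\le a\}$ stay there and converge uniformly. It remains to bound the time spent in $\mathcal S_a$.

Define

$$
s(\xi):=\int_0^\xi\mathbf 1\{\operatorname{dist}(\zeta,\mathbb Z)<2\eta\}\,d\zeta,\qquad H:=\sum_{i=0}^ns(\varphi_i).
$$

Along a trajectory, each term of $H$ is absolutely continuous. When $\operatorname{dist}(\varphi_i,\mathbb Z)<2\eta$, the $i$th term has derivative at most $-c/h$, by (A). At the remaining times it takes finitely many values, so its derivative vanishes almost everywhere on those times.

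Thus $H$ is nonincreasing, and $\dot H\le-c/h$ almost everywhere on $\{t:D<2\eta\}$. Since $H$ is bounded on $\mathcal S_a$, the total time outside the cores is bounded.

The function $H$ is constant on each core. If a trajectory lies in the same core at two times, $H$ is constant between them. The open set of intermediate times with $D<2\eta$ is then empty, so by continuity the trajectory stays in that core throughout.

Each core is therefore visited during a single interval. By (B), this interval has length at most $|q_j|\operatorname{diam}(\mathcal S)/c$. Summing over the cores bounds the time in $\mathcal S_a$ independently of $\omega$ and $x(0)$. This proves property 2.

*Step 5: Typical evolutions.* Let $\omega\in\Omega_0$. By (C) and (2), $V$ is nonincreasing. While the state is in $\mathcal S_a$, each $\varphi_i$ decreases at rate at least $c/h$ through a fixed bounded interval. It therefore spends time $O(\eta)$ within $3\eta$ of an integer. Together with (D), this proves property 3. ∎

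### C. Proof of Corollary 1

Fix $\delta\in(0,1)$ and let $\mathcal G:=\{|u-\pi_0(x)|<\delta\}$. Choose $a$ so small that $|\pi_1-\pi_0|<\delta$ on $\{V\le a\}$. There are non-stalling inputs arbitrarily close to $\pi_0(x)$, so (3) holds.

Apply Theorem 1. For $\omega\in\Omega_0$, let $E$ be the set of exceptional times in property 3. The bound on $|\pi|$ does not depend on $\eta$. For small $\eta$, therefore,

$$
\int_E\big(1+|\pi(x)-\pi_0(x)|+|r(x,\pi(x))|\big)\,dt\le\delta .
$$

It follows that $\int_0^T|\pi(x)-\pi_0(x)|\,dt\le(T+1)\delta$ along the trajectory of $\pi$.

The trajectories of $\pi$ and $\pi_0$ both remain in $\mathcal S$. Gronwall's inequality, with the Lipschitz constant of the $\pi_0$ loop, shows that they differ by $O(\delta)$ on $[0,T]$. Outside $E$, their inputs also differ by $O(\delta)$. These constants do not depend on $\delta$, $\omega$, or $x(0)$. Uniform continuity of $r$ on compact sets gives the first claim for small $\delta$.

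Now fix this $\pi$. Let $\bar x$ be its nominal trajectory and $x$ its trajectory under a $\tau$-sampled $\omega$, from the same initial state. For some constant $C'$,

$$
|x(t)-\bar x(t)|\le C'\int_0^t|x-\bar x|\,ds+\Big|\int_0^t\big[g(\bar x,\omega)-g(\bar x,0)\big]ds\Big| .
$$

If $g$ is affine in $\theta$, the last integral is a sum of $O(1/\tau)$ independent centered terms of size $O(\tau)$. Its expected norm is $O(\sqrt\tau)$. Gronwall's inequality gives $\mathbb E|x(t)-\bar x(t)|=O(\sqrt\tau)$ on $[0,T]$. Hence $\mathbb EJ_\pi(\omega,\cdot)\to J_\pi(0,\cdot)$ uniformly on $\mathcal S$ as $\tau\to0$. ∎

### D. Proof of Proposition 2

If the trajectory stays in the ball until $t_0$, the integral is at least $t_0\delta^2$. Otherwise it moves at least $\rho/2$ inside the ball, and $h$ accounts for at most $bt_0=\rho/4$ of this distance. Hence $\|B\|\int_0^{t_0}|v|\,dt\ge bt_0$, and the Cauchy–Schwarz inequality gives the claim. ∎

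### E. Proof of Proposition 3

Below, $c$ and $C$ denote positive constants independent of $M$, which may change between lines. Linear changes of state and input coordinates affect only the constants in the statement.

*Step 1: Coordinates.* The subspaces $\ker(B^TP)$ and $\operatorname{im}B$ are complementary and $P$-orthogonal. Normalize the input so that $B^TP_0B=I$. We can then write $x=(y,z)\in\mathbb R^{n-m}\times\mathbb R^m$ with

$$
B=\begin{bmatrix}0\\I\end{bmatrix},\qquad x^TPx=|y|^2+z^TP_zz,\qquad V_0=V_2(y)+|z-Fy|^2,
$$

for some matrix $F$ and positive definite quadratic form $V_2$.

The velocity $\dot y$ is linear in $x$ and independent of $u$. By (4), $2y\cdot\dot y\le-c|y|^2$ when $z=0$. For all $x$ and $\theta$, therefore,

$$
2y\cdot\dot y\le-c|x|^2+C|x||z|. \tag{9}
$$

Let $\Gamma:=\{(y,sFy):y\in\mathbb R^{n-m},\ 0\le s\le1\}$.

*Step 2: A function that is small near $\Gamma$.* Fix $\epsilon>0$ with $2\epsilon|y|^2\le V_2(y)$. For $M\ge\max\{1,3/\epsilon\}$, define

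$$
Y(y,z):=\min_{0\le s\le1}\big(s^2|y|^2+M|z-sFy|^2\big),\qquad U:=\epsilon(|y|^2+Y).
$$

The function $Y$ is continuous and satisfies $Y(y,0)=0$. It is convex in $z$, being a partial minimum of a function convex in $(s,z)$. For $y\ne0$, the minimizer $s$ is unique and continuous. Hence $Y$ is $C^1$ there, with

$$
\nabla_zY=2M(z-sFy),\qquad\nabla_yY=2s^2y-sF^T\nabla_zY .
$$

At $y=0$ we have $Y=M|z|^2$, so $U\ge3V_0$.

The triangle inequality gives $|z|\le|z-sFy|+\|F\|s|y|\le C\sqrt Y$. In particular, $U\ge c|x|^2$. Convexity gives $Y\le z\cdot\nabla_zY$, and hence $\sqrt Y\le C|\nabla_zY|$. Since $s^2|y|\le\sqrt Y$, we obtain

$$
|z|+|\nabla Y|\le C|\nabla_zY|\qquad(y\ne0). \tag{10}
$$

Let $\nu:=\nabla_zY/|\nabla_zY|$, with $\nu:=0$ if this gradient vanishes. Apply the input $u=K_0x-k|x|\nu$. By (9) and (10), for $y\ne0$ and all $\theta\in\Theta$,

$$
\dot U\le\epsilon\big(-c|x|^2+(C-k)|x||\nabla_zY|\big)\le-\epsilon c|x|^2, \tag{11}
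$$

provided $k\ge C$. This $k$ does not depend on $M$.

Suppose next that $U>V_0$. Then $U>2\epsilon|y|^2$, so $Y(y,z)>|y|^2\ge Y(y,Fy)$. Convexity gives $\nabla_zY\cdot(z-Fy)>0$. Thus

$$
U>V_0\quad\Longrightarrow\quad\nu\cdot\nabla_zV_0>0. \tag{12}
$$

*Step 3: A smoothed minimum.* Define the concave $C^1$ function

$$
\chi(t):=\begin{cases}t,&t\le1,\\ \frac32-\frac12(2-t)^2,&1\le t\le2,\\ \frac32,&t\ge2.\end{cases}
$$

Put $W:=V_0\,\chi(U/V_0)$ with $W(0):=0$, and let $\mathcal N:=\{U<2V_0\}$. On $\mathcal N$ we have $\epsilon M|z-sFy|^2<2V_0$, which gives the required inclusion after enlarging $k$.

Near nonzero points with $y=0$, we have $W=\frac32V_0$. So $W$ is $C^1$ away from the origin, and also at the origin by homogeneity. Property 1 follows from $\min\{U,V_0\}\le W\le\frac32V_0$.

With $t=U/V_0$, we have

$$
\nabla W=\alpha\nabla V_0+\beta\nabla U,\qquad\alpha=\chi(t)-t\chi'(t)\ge0,\qquad\beta=\chi'(t)\ge0,
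$$

where the second term is absent outside $\mathcal N$. Concavity gives $\alpha+\beta\ge\chi(1)=1$. Also, $\alpha>0$ exactly when $U>V_0$.

Take $v_0=-k|x|\nu$ on $\mathcal N$ and $v_0=0$ elsewhere. Since $\nabla V_0\cdot A_cx\le-c|x|^2$, property 3 follows from (11) and (12).

*Step 4: A robust controller for $W$.* Every $x\ne0$ has an input that makes $\dot W<0$ for all $\theta$. If $U\le V_0$, this is (11). If $U>V_0$, then $\nu\cdot\nabla_zW>0$ by (12), and a large multiple of $-\nu$ works.

This condition is open in $(x,u)$ and convex in $u$. A partition of unity therefore gives a continuous choice of such inputs on the boundary of $[-1,1]^n$. Its interpolant on a fine triangulation of that boundary satisfies the same strict inequalities. The homogeneous extension of the interpolant is the required $\pi_1$. ∎

### F. Proof of Theorem 2

*Necessity.* Suppose that $(x^*,K_0x^*)\in\operatorname{int}\mathcal Z$. Since $B$ is injective, $\mathcal Z(0)=\{0\}$, so $x^*\ne0$. As $\mathcal Z$ is a cone, we may assume $x^*\in\operatorname{int}\mathcal E$.

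There are a ball around $x^*$ and a $\delta>0$ such that, on this ball, every input within $\delta$ of $K_0x$ is stalling. Every $\Omega$-stabilizing controller thus has $|v|\ge\delta$ there. Proposition 2 and (5) give a positive price.

*Sufficiency.* Assume (6).

*Step 1: States near which a small change of input may not suffice.* Let

$$
\mathcal I:=\{x:K_0x\in\operatorname{int}\mathcal Z(x)\}.
$$

This is the union, over integers $j\ge1$, of the closed sets of states at which every input within distance $1/j$ of $K_0x$ is stalling. By (6), none of these sets has an interior point. By Baire's theorem, neither does $\mathcal I$.

We use three standard facts [15]. Sets defined by quantified polynomial inequalities are semialgebraic. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial. For a square-free polynomial $p$, the set $\{p=0,\nabla p=0\}$ is a finite union of smooth manifolds of dimension at most $n-2$.

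Choose a nonzero square-free $p$ vanishing on $\mathcal I$. If $m=n$, the compact convex set $\mathcal Z(x)=-B^{-1}A(\Theta)x$ varies continuously with $x$. A point of $\mathcal I$ would then violate (6). In that case $\mathcal I$ is empty, and we take $p\equiv1$.

*Step 2: Generic initial states.* Call $x_0$ *generic* if $\bar x(t):=e^{tA_c}x_0$ never meets $\Gamma$, and $\nabla p(\bar x)\cdot A_c\bar x\ne0$ whenever $p(\bar x)=0$. Almost every $x_0$ is generic, for the following reasons.

- If $m\ge3$, the initial states whose trajectories meet $\Gamma$ lie in a smooth image of a space of dimension $n-m+2<n$. If $m=n$, only $x_0=0$ has this property.
- Those whose trajectories meet $\{p=0,\nabla p=0\}$ lie in finitely many smooth images of manifolds of dimension at most $n-1$.
- On $\{p=0,\nabla p\ne0\}\times\mathbb R$, the map $(\xi,t)\mapsto e^{-tA_c}\xi$ is critical exactly when $\nabla p(\xi)\cdot A_c\xi=0$. Its critical values form a null set by Sard's theorem.

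*Step 3: The controllers.* Fix a large integer $M$, and take $W,\pi_1,\mathcal N$ from Proposition 3. Since $B$ is injective, there is a constant $k_0$ such that $K_0x+v\notin\mathcal Z(x)$ whenever $x\ne0$ and $|v|\ge k_0|x|$.

Let $\mathcal G$ be the open set of pairs $(x,K_0x+v)$ satisfying all of the following.

- (G1) $|v|<(k+k_0+1)|x|$ and $\nabla W\cdot(A_cx+Bv)<-\frac c2|x|^2$.
- (G2) $x\in\mathcal N$, or $|\nabla p\cdot Bv|<1/M$.
- (G3) $x\in\mathcal N$, or $|p(x)|<1/M$, or $|v|<1/M$.

We check (3) for $V=W$ and $\Theta_0=\{0\}$ at each $x\ne0$.

If $x\notin\mathcal N$ and $p(x)\ne0$, then $x\notin\mathcal I$. Arbitrarily small non-stalling choices of $v$ exist, and a sufficiently small one satisfies (G1)–(G3).

Otherwise, take $v_0$ from Proposition 3. Choose a unit vector $w$ orthogonal to both $B^T\nabla W$ and $B^T\nabla p$. This is possible because either $m\ge3$, or $m=2$ and $\nabla p=0$. Choose its sign so that $w\cdot v_0\ge0$. Then $v:=v_0+k_0|x|w$ has $|v|\ge k_0|x|$, so it is non-stalling. It satisfies (G1)–(G3), since $v_0=0$ outside $\mathcal N$.

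Apply Theorem 1 with $\sigma:=2\max_{\mathcal E}V_0$, so that $\mathcal E\subset\mathcal S$. By homogeneity, $W$ decays exponentially under $\pi_1$. Choose $a$ so small that nominal trajectories from $\{W\le a\}$ have $\int_0^\infty|v|^2dt\le1/M$ under $\pi_1$. Then choose $\eta$ so small that the exceptional times in property 3 have measure at most $1$ and contribute at most $1/M$ to $\int|v|^2dt$.

Call the resulting controller $\pi_M$. It equals $\pi_1$ outside $\mathcal S$, so it is $\Omega$-stabilizing on $\mathbb R^n$. Its trajectories from $\mathcal E$ remain in $\{|x|^2\le\sigma/c\}$, which does not depend on $M$.

*Step 4: Uniform bounds.* Let $x_M$ be the nominal trajectory of $\pi_M$ from $x_0\in\mathcal E$. Call a time *regular* if $x_M\in\mathcal S_a$ and $(x_M,\pi_M(x_M))\in\mathcal G$. Let $v_M$ equal $\pi_M(x_M)-K_0x_M$ at regular times and zero otherwise. By Step 3,

$$
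\int_0^\infty|\pi_M(x_M)-K_0x_M-v_M|^2dt\le2/M. \tag{13}
$$

The function $W(x_M)$ is nonincreasing. Before any regular time, all times outside a set of measure at most $1$ are regular. By (G1) and property 1 of Proposition 3, it follows that

$$
|v_M(t)|\le C_1e^{-c_1t}, \tag{14}
$$

with $C_1,c_1>0$ independent of $M$ and $x_0$.

*Step 5: Convergence of the cost.* Fix a generic $x_0$. By (14), every subsequence has a further subsequence along which $v_M$ converges weakly in $L^2$, say to $v^*$. By (13) and variation of constants, $x_M$ then converges uniformly on compact intervals to the solution of

$$
\dot x^*=A_cx^*+Bv^*,\qquad x^*(0)=x_0 .
$$

Consider a compact interval on which $x^*$ avoids $\Gamma$. For large $M$, the trajectory $x_M$ avoids $\mathcal N$ there. By (G2), $\nabla p(x^*)\cdot Bv^*=0$ almost everywhere on this interval, so

$$
\frac d{dt}p(x^*)=\nabla p(x^*)\cdot A_cx^*. \tag{15}
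$$

By (G3), $v_M(t)\to0$ at every time of the interval with $p(x^*(t))\ne0$. Hence $v^*=0$ at almost all such times.

We claim that $x^*=\bar x$. Otherwise, let $[0,t_1]$ be the maximal initial interval on which they agree. Since $x_0$ is generic, $x^*$ avoids $\Gamma$ near $t_1$. Moreover, either $p(x^*(t_1))\ne0$ or the continuous right side of (15) is nonzero at $t_1$. In both cases $p(x^*)\ne0$ on some interval $(t_1,t_2)$. There $v^*=0$ almost everywhere, so agreement extends to $t_2$, a contradiction.

The zeros of $p(\bar x(t))$ are isolated, so $v_M\to0$ almost everywhere along the subsequence. By (14), the convergence also holds in $L^2$. Since the original subsequence was arbitrary, $\|v_M\|_{L^2}\to0$ for every generic $x_0$.

Finally, (5), (13), (14), and dominated convergence over $x_0$ give $\operatorname{cost}(\pi_M)\to\operatorname{cost}^*$. ∎

### G. Proof of Corollary 2

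By (4), every matrix $A(\theta)+BK$ is invertible. The points of $\mathcal Z$ are therefore the pairs $(x,Kx+w)$ with

$$
x=-\big(A(\theta)+BK\big)^{-1}Bw,\qquad(\theta,w)\in\Theta\times\mathbb R^m .
$$

If $d<n$, this smooth image is a null set in $\mathbb R^{n+m}$.

In the second case, $\mathcal Z\subseteq\{\ell^TA(0)x+\ell^TBu=0\}$. This is a proper subspace because $A(0)+BK$ is invertible.

In both cases $\mathcal Z$ has empty interior, so (6) holds. ∎

### H. Proof of Proposition 4

Let $\operatorname{cost}(\pi_j)\to\operatorname{cost}^*$, and let $x^TP_jx$ be a CLF for $\pi_j$ with $\|P_j\|=1$. Along a subsequence, $P_j\to P'\succeq0$ with $\|P'\|=1$.

By (5) and Proposition 2, for every ball in $\mathcal E$ and every $\delta>0$, the ball contains a point $\xi$ with $|\pi_j(\xi)-K_0\xi|<\delta$ once $j$ is large. For each $x\in\operatorname{int}\mathcal E$, there are thus points $\xi^{(j)}\to x$ with $\pi_j(\xi^{(j)})\to K_0x$. Passing to the limit in the Lyapunov inequality at $\xi^{(j)}$ proves the claim at $x$. Homogeneity extends it to $\mathbb R^n$. ∎

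### I. Proof of Theorem 3

*Part 1.* Let $V$ be a convex CLF for $\pi$. For $j=0,1,2,3$, let $\mathcal B_j$ be the closed disc of radius $1/8$ centered at the point $(1/4,3/4)$ rotated counterclockwise through $j$ right angles. These discs lie in the interior of $\mathcal E$ and avoid the origin.

We claim that $|\pi(x)-x|>\lambda/32$ throughout at least one of them. Suppose instead that each $\mathcal B_j$ contains a point $\xi^{(j)}$ with $|\pi(\xi^{(j)})-\xi^{(j)}|\le\lambda/32$.

Write $\xi=\xi^{(0)}$. The nonempty convex set $\{V<V(\xi)\}$ does not contain $\xi$. There is therefore a unit vector $\nu$ with $\nu\cdot(x-\xi)\le0$ on this set. Trajectories from $\xi$ enter the set at once, so their initial velocities have nonpositive inner product with $\nu$. For $\omega\equiv1$ and $\omega\equiv-1$, these velocities are

$$
\pi(\xi)-\xi+(-2\lambda\xi_2,\,0)\qquad\text{and}\qquad\pi(\xi)-\xi+(0,\,2\lambda\xi_1).
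$$

Since $\xi_1,\xi_2\ge1/8$, both $-\nu_1$ and $\nu_2$ are at most $1/8$. As $|\nu|=1$, one of them is at most $-1/\sqrt2$.

The disc $\mathcal B_3$ is centered at $(3/4,-1/4)$. Hence $\xi^{(0)}-\xi^{(3)}=(-\alpha_1,\alpha_2)$ with $\alpha_1,\alpha_2\in[1/4,5/4]$, and

$$
\nu\cdot\big(\xi^{(0)}-\xi^{(3)}\big)\le-\frac1{4\sqrt2}+\frac5{32}<0 .
$$

A short trajectory from $\xi^{(3)}$ thus stays in the half-plane $\nu\cdot(x-\xi)>0$, where $V\ge V(\xi)$. Since $V$ strictly decreases along it, $V(\xi^{(3)})>V(\xi^{(0)})$.

Rotating the state and input through a right angle preserves (7), apart from replacing $\omega$ by $-\omega$. The same argument therefore gives $V(\xi^{(j-1)})>V(\xi^{(j)})$ for every $j$ modulo $4$. These four inequalities are contradictory, which proves the claim.

On one of the discs, then, $|\pi|>\lambda/32-1\ge\lambda/64$. The uncontrolled velocity is at most $1+2\lambda\le3\lambda$ on $\mathcal E$, for every $\omega$. Apply Proposition 2 with $v=\pi$, $\rho=1/8$, and $b=3\lambda$, so that $t_0=1/(96\lambda)\le T$. The concentric disc of radius $1/16$ has probability $1/256$. The expected cost is thus at least

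$$
\frac1{256}\cdot\frac1{96\lambda}\cdot\Big(\frac\lambda{64}\Big)^2\ge2^{-27}\lambda .
$$

*Part 2.* For $V=|x|^2$, system (7) gives

$$
\dot V\le-2\big(1-\lambda|\omega|\big)|x|^2+2x\cdot u .
$$

Hence $(V,-\lambda x,1)$ is a certificate with $\mathcal S=\mathcal E$.

Take $\pi_0=0$ and $\Theta_0=\{|\theta|\le1/(2\lambda)\}$. Under $\pi_0$, every typical evolution satisfies $\dot V\le-V$. The expected cost of $\pi_0$ is therefore at most $\mathbb E|x(0)|^2=1/2$.

Each $\mathcal Z(x)$ is a segment in $\mathbb R^2$ and has empty interior. Corollary 1 with $\varepsilon=1/4$ gives both claims. ∎
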